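# Sequential Kernel Learning Beyond the Radius of Convergence: Exact Rates for Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with an analytic activation can be written exactly as an inner product of two feature maps, provided its weights stay within a radius of convergence. We determine what happens outside that radius. To each network we attach a number $\theta\in(0,1]$ that locates its nearest complex singularity. Suppose its inputs are presented in an unknown orthonormal frame of arbitrary dimension. We prove that the best possible kernel needs norm $\epsilon^{1-1/\theta}$ to reach accuracy $\epsilon$, and that the best possible cumulative risk of sequential kernel ridge regression is $N^{1/(1+\theta)}$. Both exponents are exact: the lower bounds hold for every kernel, and one closed-form kernel approaches them. We then compute $\theta$ for networks of any depth and unlimited width with bounded spectral or $\ell_1$ norms. For tanh it is an iterated arctangent of the layer norms. This gives a necessary and sufficient condition for an exact representation to exist. For a single tanh neuron, gradient descent beats ridge regression with every fixed kernel by a power of $N$ as soon as the weight norm exceeds $\pi/2$.

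## 1 Introduction

Much of the theory of neural network training rests on replacing the network by a kernel machine. The neural tangent kernel (NTK) does this to first order in the weights (Jacot et al., 2018), and higher-order expansions reach somewhat further (Bai and Lee, 2019).

Shilton et al. (2023) keep the whole power series. They write the effect of a weight-step exactly as $\langle\Phi(x),\Psi(W_\Delta)\rangle$, with both feature maps bounded in Hilbert norm, and describe training as a sequence of regularised problems in reproducing kernel Banach space (RKBS). Their construction requires each step to lie inside a radius of convergence, so every iteration has its own space. They leave open how these spaces overlap, what role depth plays, and whether ReLU can be treated.

It is not clear from the construction whether the radius matters. A power series may diverge where a better feature map would not. We therefore ask:

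> *Over all possible feature maps, where does exact representation end, and how well can a single kernel learn a network beyond that point?*

We answer both parts. For tanh networks with $D$ hidden layers of any width and spectral norms at most $S_1,\dots,S_D$, the answer is governed by
$$
h_*=\frac1{S_1}\arctan\Big(\frac1{S_2}\arctan\Big(\cdots\arctan\Big(\frac{\pi}{2S_D}\Big)\Big)\Big),\qquad \theta_*=\frac4\pi\arctan\big(\min\{h_*,1\}\big), \tag{1}
$$
with $h_*=\pi/(2S_1)$ when $D=1$. A dimension-free exact representation exists if and only if $h_*>1$. Past this point the networks still lie in a bounded subset of one explicit RKBS, and sequential ridge regression has cumulative risk $N^{1/(1+\theta_*)+o(1)}$. When $h_*<1$, no choice of kernel or regularisation improves this exponent.

## 2 Related Work

Shalev-Shwartz et al. (2011) approximate one sigmoid neuron in a reproducing kernel Hilbert space (RKHS) with norm polynomial in $1/\epsilon$. Zhang et al. (2016) embed deep $\ell_1$-bounded networks exactly when a Taylor majorant of the activation converges. For sigmoid networks with $D$ hidden layers, the bounds of Goel et al. (2017) and Chandrasekaran et al. (2025) have the form $\exp(O(\log^D(1/\epsilon)))$. Vardi et al. (2022) combine power series with spectral norms, and inequality (10) below is in the spirit of their argument. Shilton et al. (2024) treat non-smooth activations using Hermite expansions and an indefinite pairing.

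Lower bounds for kernels and random features appear in Daniely et al. (2014), Yehudai and Shamir (2019) and Kamath et al. (2020). We take from the first of these the idea of averaging an arbitrary kernel over rotations. The closest work is Wu and Long (2022), on one hidden layer under the uniform measure on the sphere. For smooth activations they give polynomial upper bounds when the weights are bounded, and a curse of dimensionality when the weights grow with the dimension. We allow arbitrary inputs and obtain matching exponents at every weight norm and depth.

Relating approximation by bounded holomorphic functions to harmonic measure is classical (Walsh, 1960), as is interpolation of Banach algebras (see Zafran, 1978). The main difficulty here is uniformity in width and dimension. In a general Banach algebra, the values of a function need not control the norm of its inverse (Nikolski, 1999). Lemma 9 provides the uniform control that we need.

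## 3 Notations

We write $|\cdot|$ for the Euclidean norm of a real or complex vector, and $\mathbb X_n$ for the closed unit ball of $\mathbb R^n$. The product $z^{\rm T}z'$ involves no conjugation. Tensors carry the Hilbert–Schmidt norm $\|\cdot\|$. The supremum norm on $\mathbb X_n$ is $\|\cdot\|_\infty$, and the RKHS of a kernel $k$ is $\mathcal H_k$, with norm $\|\cdot\|_k$.

A *family* $\mathcal F$ is a set of functions, each defined on some $\mathbb X_n$. Constants never depend on $n$ or on layer widths.

## 4 Background

### 4.1 Reproducing Kernel Banach Space

An RKBS is a Banach space of functions with continuous point evaluations (Lin et al., 2022). All our upper bounds use the kernel
$$
K(x,x')=\sum_{d\ge0}\frac{(x^{\rm T}x')^d}{(d+1)^2}=\frac{{\rm Li}_2(x^{\rm T}x')}{x^{\rm T}x'},\qquad K(x,x)<2 .
$$
If $g(x)=\sum_d\langle T_d,x^{\otimes d}\rangle$ with $T_d$ symmetric, then $\|g\|_K^2=\sum_d(d+1)^2\|T_d\|^2$.

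For $0<\theta\le1$, let $\mathcal B_\theta$ be the space of functions with finite norm
$$
\|f\|_{\mathcal B_\theta}=\inf\Big\{\sum_l\|g_l\|_\infty^{1-\theta}\|g_l\|_K^{\theta}\;:\;f=\sum_lg_l,\ g_l\in\mathcal H_K\Big\}.
$$
This real interpolation space is an RKBS, and $\mathcal B_1=\mathcal H_K$. Suppose $\|f\|_{\mathcal B_\theta}<C$ and $s>0$. Collecting the terms with $\|g_l\|_K\le s\|g_l\|_\infty$ gives a function $g$ with
$$
\|f-g\|_\infty\le Cs^{-\theta},\qquad\|g\|_K\le Cs^{1-\theta}. \tag{2}
$$

### 4.2 Complex Neighbourhoods of the Ball

For complex $|t|<1$ let $u(t)=\frac2\pi\big|\arg\frac{1+t}{1-t}\big|$. This is the harmonic measure of the semicircle in each half-disc. It satisfies
$$
\cos\frac{\pi u(t)}2=\frac{1-|t|^2}{|1-t^2|},\qquad u({\rm i}h)=\frac4\pi\arctan h\quad(0\le h<1).
$$
The set $\{u<\theta\}$ is a convex lens with vertices $\pm1$ and half-height $\tan(\pi\theta/4)$.

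Let $G$ be holomorphic on the disc, with $|G|\le M$ there and $|G|\le\epsilon$ on $(-1,1)$. The two-constants theorem (Ransford, 1995, §4.3) states that
$$
|G(t)|\le\epsilon^{1-u(t)}M^{u(t)}. \tag{3}
$$

In $\mathbb C^m$ define
$$
\Omega_\theta=\big\{z:\ 1-|z|^2>\cos(\pi\theta/2)\,|1-z^{\rm T}z|\big\}.
$$
Thus $\Omega_1$ is the open complex unit ball. Every $z\in\Omega_1$ can be written
$$
z=a+rte,\qquad a,e\text{ real},\quad a\perp e,\quad|e|=1,\quad r=\sqrt{1-|a|^2},\quad|t|<1. \tag{4}
$$
Then $1-|z|^2=r^2(1-|t|^2)$ and $1-z^{\rm T}z=r^2(1-t^2)$. Hence $z\in\Omega_\theta$ exactly when $u(t)<\theta$. In other words, $\Omega_\theta$ is the union of the lenses over all chords of the real ball.

## 5 Setup and Assumptions

We consider networks with $D$ hidden layers of arbitrary widths:
$$
x^{[0]}=x,\qquad\tilde x^{[j]}=W^{[j]}x^{[j-1]}+b^{[j]},\qquad x^{[j]}=\tau(\tilde x^{[j]}),\qquad f(x)=v^{\rm T}x^{[D]}+c .
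$$
Width-dependent scale factors are absorbed into the weights. Fix $S_1,\dots,S_D>0$ and $p\in\{2,\infty\}$. The family $\mathcal N_p$ consists of all networks satisfying the following.

1. **Input space:** $x\in\mathbb X_n$, with $n$ arbitrary.
2. **Activation:** $\tau$ is non-constant, real on $\mathbb R$, and holomorphic on a strip $|{\rm Im}\,\zeta|<\rho$, where $0<\rho\le\infty$. Its derivative is bounded on every narrower strip.
3. **Weights:** if $p=2$, each $W^{[j]}$ has spectral norm at most $S_j$, and $|v|\le1$. If $p=\infty$, the rows of $W^{[1]}$ have Euclidean norm at most $S_1$, the rows of each later $W^{[j]}$ have $\ell_1$ norm at most $S_j$, and $\|v\|_1\le1$.
4. **Biases:** the $b^{[j]}$ are unrestricted, and $|f(0)|\le1$.

For a finite matrix $A$, let $\gamma(A)$ be the least $M$ such that $A_{fx}=\langle\Psi_f,\Phi_x\rangle$ with $|\Psi_f|\le M$ and $|\Phi_x|\le1$. This is the factorisation norm $\gamma_2$ (see Linial and Shraibman, 2009).

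**Definition 1 (Kernel cost).** For a family $\mathcal F$, let $M(\epsilon)$ be the least $M$ with the following property. For every $n$, every finite set of functions $f\in\mathcal F$ on $\mathbb X_n$, and every finite set of inputs $x$, the matrix $[f(x)]$ is entrywise within $\epsilon$ of some $A$ with $\gamma(A)\le M$. We say $\mathcal F$ has an *exact representation* if $M(0)<\infty$.

The feature map here may be tailored to the dimension, the pool of inputs and the candidate networks.

**Definition 2 (Kernel exponent).** A family has *kernel exponent* $\theta_*\in(0,1]$ if both of the following hold:

- it is bounded in $\mathcal B_\theta$ for every $\theta<\theta_*$;
- there is no $\theta\in(\theta_*,1]$ for which $M(\epsilon)=O(\epsilon^{1-1/\theta})$.

By (2), the first condition means that $K$ reaches accuracy $\epsilon$ with norm $O(\epsilon^{1-1/\theta})$. The second says that no kernel has a better exponent.

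### 5.1 Sequential Kernel Learning

Inputs $x_1,\dots,x_N\in\mathbb X_n$ are fixed in advance. The labels are $y_i=f(x_i)+\nu_i$, where the noise is independent with mean $0$ and variance $1$. Given a kernel $k$, a trade-off coefficient $\lambda>0$ and an initial function $f_0$, sequential ridge regression forms
$$
\hat f_i=f_0+\operatorname*{argmin}_{g\in\mathcal H_k}\ \sum_{l\le i}\big(y_l-f_0(x_l)-g(x_l)\big)^2+\lambda\|g\|_k^2 .
$$
The best cumulative risk available to this method is
$$
\mathcal E_N(\mathcal F)=\sup_n\ \inf_{k,\lambda,f_0}\ \sup_{f,\,x_1,\dots,x_N}\ \sum_{i=1}^N\mathbb E\big(\hat f_{i-1}(x_i)-f(x_i)\big)^2 .
$$
The kernel may depend on $N$, $n$ and $\mathcal F$. It need not be bounded, continuous or rotation invariant. The NTK at any given initialisation is one admissible choice.

## 6 Analysis Beyond a Single Neighbourhood

We first find the exponent of an individual network, then that of a whole norm ball, and finally show that the exponent determines the risk. The longer proofs are in the appendices.

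### 6.1 Contribution 1: The Exponent of a Single Network

Let $F$ be real-analytic on a neighbourhood of $\mathbb X_m$. For example, $F$ may be a trained network of any analytic architecture. Its orbit is
$$
\mathcal O(F)=\{x\mapsto F(Ux):\ n\ge m,\ U\in\mathbb R^{m\times n},\ UU^{\rm T}=I\}.
$$

**Theorem 1.** *The family $\mathcal O(F)$ has kernel exponent*
$$
\theta(F)=\sup\{\theta\in(0,1]:\ F\text{ extends holomorphically to }\Omega_\theta\}.
$$
*If $F$ extends to a neighbourhood of the closed complex unit ball, then $\mathcal O(F)$ is bounded in $\mathcal H_K$. If $\mathcal O(F)$ has an exact representation, then $F$ extends boundedly to the open complex unit ball.*

A singularity inside the complex unit ball therefore obstructs every choice of feature maps, and the position of the singularities determines the exponent.

### 6.2 Contribution 2: The Exponent of a Norm Ball

The constants in Theorem 1 depend on $F$, so it says nothing about growing width. To treat $\mathcal N_p$, define
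$$
\omega(r)=\sup\{|{\rm Im}\,\tau(\zeta)|:\ |{\rm Im}\,\zeta|\le r\}\quad(r<\rho),\qquad\omega(r)=\infty\quad(r\ge\rho).
$$
Propagate a height $h$ through the layers by
$$
r_1(h)=S_1h,\qquad r_{j+1}(h)=S_{j+1}\,\omega(r_j(h)),
$$
and set
$$
h_*=\sup\{h:\ r_D(h)<\rho\}>0,\qquad\theta_*=\frac4\pi\arctan\big(\min\{h_*,1\}\big). \tag{5}
$$

**Theorem 2.** *Let $p\in\{2,\infty\}$.*

*(a) The family $\mathcal N_p$ is bounded in $\mathcal B_\theta$ for every $\theta<\theta_*$. If $h_*>1$, it is bounded in $\mathcal H_K$.*

*(b) Suppose $\rho<\infty$ and $\omega(r)\to\infty$ as $r\uparrow\rho$. Then $\mathcal N_p$ has kernel exponent $\theta_*$, and it has an exact representation if and only if $h_*>1$.*

Note that:

- The hypothesis in (b) holds for tanh and the logistic sigmoid. If $\rho=\infty$, as for erf and GELU, then (a) gives an exact representation at all norms and depths.
- The lower bound comes from networks of width one. Adding width therefore costs nothing in the exponent, and spectral and $\ell_1$ constraints give the same answer.

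Analyticity cannot be dropped.

**Corollary 3.** *Let $\tau$ be merely continuous and non-constant, and let $D=1$. Then $M(\epsilon)$ is bounded by a polynomial in $1/\epsilon$ if and only if Assumption 2 holds for some $\rho>0$. In particular, ReLU networks have no exact representation for any $S_1>0$.*

### 6.3 Contribution 3: The Exact Rate of Sequential Kernel Learning

A lower bound on norms need not be a lower bound on risk, since an algorithm might predict well using functions of very large norm. For sequential ridge regression this does not happen.

**Theorem 4.** *Let $\mathcal F$ have kernel exponent $\theta_*$.*

*(a) If $\mathcal F$ is bounded in $\mathcal B_\theta$, in particular if $\theta<\theta_*$, then the choice $k=K$, $f_0=0$, $\lambda=N^{\theta/(1+\theta)}$ has cumulative risk $O(N^{1/(1+\theta)})$.*

*(b) If $\theta_*<1$, there is no $a<1/(1+\theta_*)$ for which $\mathcal E_N(\mathcal F)=O(N^a)$. Hence*
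$$
\limsup_{N\to\infty}\frac{\log\mathcal E_N(\mathcal F)}{\log N}=\frac1{1+\theta_*}.
$$

This locates the point at which gradient descent separates from learning with a fixed kernel.

**Corollary 5.** *Consider the neurons $x\mapsto\tanh(w^{\rm T}x)$ with $|w|=S$. Online gradient descent has cumulative risk at most $S\sqrt{5N}$ for every $S$. If $S<\pi/2$, then $\mathcal E_N=O(\sqrt N)$ as well. If $S>\pi/2$, then*
$$
\limsup_{N\to\infty}\frac{\log\mathcal E_N}{\log N}=\Big(1+\frac4\pi\arctan\frac\pi{2S}\Big)^{-1}>\frac12 .
$$

*Proof.* The poles of $F(t)=\tanh(St)$ are the odd multiples of ${\rm i}\pi/(2S)$, so the claims about $\mathcal E_N$ follow from Theorems 1 and 4.

The bound for gradient descent is the usual potential argument (cf. Kakade et al., 2011). Use the loss $\log\cosh(w^{\rm T}x)-y\,w^{\rm T}x$, so that $w_1=0$ and
$$
w_{i+1}=w_i+\eta\big(y_i-\tanh(w_i^{\rm T}x_i)\big)x_i .
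$$
Since tanh is increasing and 1-Lipschitz,
$$
\mathbb E|w_{i+1}-w|^2\le\mathbb E|w_i-w|^2-2\eta\,\mathbb E\big(\tanh(w_i^{\rm T}x_i)-\tanh(w^{\rm T}x_i)\big)^2+5\eta^2 .
$$
Sum over $i$ and take $\eta=S/\sqrt{5N}$. ∎

## 7 Application - Rademacher Complexity

Let $\mathcal R_N(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}|\frac1N\sum_i\sigma_ig(x_i)|$, where the $\sigma_i$ are independent random signs. An RKHS ball of radius $M$ has $\mathcal R_N\le M\sqrt{\sup_xk(x,x)/N}$ (Bartlett and Mendelson, 2002). The best bound obtainable by approximating a family with such a ball is therefore $\inf_\epsilon\{\epsilon+M(\epsilon)/\sqrt N\}$.

**Theorem 6.** *The unit ball of $\mathcal B_\theta$ has $\mathcal R_N\le3N^{-\theta/2}$. If $\mathcal F$ has kernel exponent $\theta_*$, then $\inf_\epsilon\{\epsilon+M(\epsilon)/\sqrt N\}$ is $O(N^{-\theta/2})$ for every $\theta<\theta_*$, and for no $\theta\in(\theta_*,1]$.*

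*Proof.* Both upper bounds follow from (2) with $s=\sqrt N$. Conversely, $M$ is non-increasing, so the rate $N^{-\theta/2}$ implies $M(CN^{-\theta/2})\le CN^{(1-\theta)/2}$ for some $C$ and all $N$. This gives $M(\epsilon)=O(\epsilon^{1-1/\theta})$. ∎

Note that:

- Suppose training takes $T$ steps at learning rate $\eta$, with gradients of norm at most $G$. Then no spectral norm grows by more than $\eta TG$. After rescaling the output, Theorem 2 places every possible trajectory in one data-independent ball of $\mathcal B_\theta$, with no sum over iterations.
- With one tanh hidden layer, $\theta_*\sim2/S_1$ as $S_1\to\infty$. Enlarging the region that training may reach thus lowers the exponent of $N$.

As an example, take tanh networks with $S_j=S$ for all $j$. Formula (1) gives the following values of $\theta_*$.

| | $D=1$ | $D=2$ | $D=3$ | $D\to\infty$ |
|---|---|---|---|---|
| $S\le\pi/4$ | 1 | 1 | 1 | 1 |
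| $S=1$ | 1 | 1 | 0.849 | $\sim\frac4\pi\sqrt{3/(2D)}$ |
| $S=2$ | 0.848 | 0.409 | 0.203 | $\Theta(2^{-D})$ |

With unit spectral norms, an exact representation exists for two hidden layers ($h_*\approx1.004$) and does not exist for three.

## 8 Conclusions and Future Directions

The need for a radius in exact kernel representations is intrinsic. Beyond it, a network still belongs to a fixed RKBS. Its complex singularities determine both the norm needed by the best kernel and the best risk of sequential ridge regression.

Several limits should be noted. The constants in Theorem 2 are not explicit, and they depend on the activation, depth, norms and $\theta$. The lower bounds are worst-case over inputs and dimension, and hold along a sequence of values of $\epsilon$ or $N$. Theorem 2 is not uniform in width under parameterisations in which the stated norms grow with width.

Two questions remain open: the exact exponent for a known input distribution, and the exponent when the learner may change its kernel a bounded number of times.

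## A An Algebra Containing All Networks at Once

We treat all neurons in a given layer, across all networks in the family, as one element of a Banach algebra. Membership in that algebra then gives a bound that is uniform in width and dimension.

### A.1 Construction

Regard each $\mathbb R^n$ as a subspace of the real Hilbert space $\ell_2$. Given an index set $I$, a *polynomial family* $P=(P_i)_{i\in I}$ has the form
$$
P_i(z)=\sum_{d=0}^L\langle T_{id},z^{\otimes d}\rangle .
$$
Here the pairing is bilinear, $L$ does not depend on $i$, and the $T_{id}$ are complex symmetric tensors of uniformly bounded norm. Put
$$
|P|_0=\sup_i\sup_{x\text{ real},\,|x|\le1}|P_i(x)|,\qquad|P|_1=\sum_d(d+1)\sup_i\|T_{id}\|,
$$
and, taking the infimum over finite decompositions $P=\sum_lP^l$,
$$
|P|_\theta=\inf\sum_l|P^l|_0^{1-\theta}|P^l|_1^\theta . \tag{6}
$$
The first two norms are submultiplicative under $(PQ)_i=P_iQ_i$, and hence so is the third. Also $|P|_0\le|P|_\theta\le|P|_1$.

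The completion $\mathcal A_\theta(I)$ is a commutative unital Banach algebra. It contains $\ell_\infty(I)$ as the families of degree zero. Recall that the spectrum of an element $g$ is the set of values $\chi(g)$ over all characters $\chi$, and that $|\chi(g)|\le|g|_\theta$.

Define
$$
\Lambda_\theta=\{z:\ |Q(z)|\le|Q|_0^{1-\theta}|Q|_1^\theta\text{ for every single polynomial }Q\}.
$$
This set contains the real unit ball. For $z\in\Lambda_\theta$, the map $P\mapsto P_i(z)$ extends to a character. We denote its value on $g$ by $g_i(z)$.

Every $g\in\mathcal A_\theta(I)$ is a series $\sum_lP^l$ with $\sum_l|P^l|_0^{1-\theta}|P^l|_1^\theta<\infty$. Since $\|{\rm Re}\,P_i\|_K\le|P|_1$ on every $\mathbb X_n$, it follows that
$$
\sup_i\|{\rm Re}\,g_i\|_{\mathcal B_\theta}<\infty,\quad\text{uniformly in }n. \tag{7}
$$

**Lemma 7.** *If $z\in\Lambda_\theta$, then $1-|z|^2\ge\cos(\pi\theta/2)|1-z^{\rm T}z|$ and $|{\rm Im}\,z|\le\tan(\pi\theta/4)$.*

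*Proof.* Testing with $Q(x)=(\bar z^{\rm T}x)^d$ gives $|z|^{2d}\le(d+1)|z|^d$ for all $d$, so $|z|\le1$.

Fix $0<\kappa<1$ and write $\kappa z=a+rte$ as in (4). Let
$$
s(x)=\frac{r\,e^{\rm T}x}{1-a^{\rm T}x}.
$$
This function is real at real points, and $s(\kappa z)=t$. It depends on two orthonormal coordinates, $x_1$ along $a$ and $x_2$ along $e$. It maps the open complex unit ball into the unit disc, because
$$
r^2|x_2|^2<(1-|a|^2)(1-|x_1|^2)\le\big|1-|a|x_1\big|^2 .
$$
For real $\xi$, let
$$
Q(x)=\exp\Big(-{\rm i}\xi\log\frac{1+s(\kappa x)}{1-s(\kappa x)}\Big).
$$
Then $|Q|=1$ on the real unit ball, and $|Q|\le e^{\pi|\xi|/2}$ on the complex ball of radius $1/\kappa$. By Cauchy's estimate, its homogeneous part of degree $d$ is bounded by $\kappa^de^{\pi|\xi|/2}$ on the complex unit sphere.

In two variables, $\|T_d\|^2$ equals $d+1$ times the mean square modulus of that part on the sphere. The Taylor polynomials of $Q$ therefore converge in $|\cdot|_1$, with norm at most $C_\kappa e^{\pi|\xi|/2}$. Testing with them and passing to the limit gives
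$$
\exp\Big(\xi\arg\frac{1+t}{1-t}\Big)=|Q(z)|\le\big(C_\kappa e^{\pi|\xi|/2}\big)^\theta .
$$
Letting $\xi\to\pm\infty$ shows $u(t)\le\theta$. By Section 4.2, both claims hold for $\kappa z$. Now let $\kappa\uparrow1$. ∎

### A.2 A Dimension-Free Spectral Lemma

The next lemma shows that a tensor spread over many directions has small spectral radius, even when its norm is not small.

**Lemma 8.** *For every $d\ge1$ and $C,\epsilon>0$, there is $\delta>0$ with the following property. Let $Q_i(z)=\langle T_i,z^{\otimes d}\rangle$, where the $T_i$ need not be symmetric. Suppose $\|T_i\|\le C$, and suppose that contracting the first index of $T_i$ with any complex unit vector gives a tensor of norm at most $\delta$. Then $|\chi(Q)|\le\epsilon$ for every character $\chi$.*

*Proof.* Fix $i$, write $T=T_i$, and let $q$ be even. The symmetric tensor of $Q_i^q$ has squared norm
$$
\mathbb E_\pi\big\langle\bar T^{\otimes q},\pi T^{\otimes q}\big\rangle,
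$$
where $\pi$ is a uniformly random permutation of the $dq$ indices. Each term fully contracts $q$ copies of $T$ with $q$ copies of $\bar T$.

By Cauchy–Schwarz, contracting two tensors along all their shared indices gives a tensor of norm at most the product of their norms. Merging the copies two at a time therefore bounds each term by $C^{2q}$.

Call a copy of $T$ *good* if the copy of $\bar T$ joined to its first index shares no other index with it. Merging this pair first gives norm at most $\delta C$. A term with a good copy is thus at most $\delta C^{2q-1}$.

Now reveal the partners of the first $q/2$ copies of $T$ in turn. At least $dq/2$ positions remain free throughout. Given the past, each copy fails to be good with probability at most $(d-1)^2/(dq/2)\le2d/q$. Hence
$$
|Q^q|_1^2\le(dq+1)^2\big(\delta C^{2q-1}+C^{2q}(2d/q)^{q/2}\big).
$$
Choose $q$ large and then $\delta$ small, so that the right side is at most $\epsilon^{2q}$. Then $|\chi(Q)|^q\le|Q^q|_1\le\epsilon^q$. ∎

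**Lemma 9.** *The spectrum of $g\in\mathcal A_\theta(I)$ is the closure of $\{g_i(z):i\in I,\ z\in\Lambda_\theta\}$.*

*Proof.* Evaluations are characters, which gives one inclusion. For the other, characters are contractive, so by density it suffices to treat a polynomial family $P$. Let $C=|P|_1$, and fix a character $\chi$ and $\epsilon>0$.

*Reduction to finitely many directions.* For each $i$, consider the positive quadratic form $v\mapsto\sum_{d\ge1}\|T_{id}(v,\cdot)\|^2$ on real $\ell_2$. Its trace is at most $C^2$. Let $e_{i1},\dots,e_{im}$ be orthonormal eigenvectors for its $m$ largest eigenvalues, and let $\Pi_i$ project onto their span. On the orthogonal complement the form is at most $C^2|v|^2/m$.

We have the identity
$$
z^{\otimes d}-(\Pi_iz)^{\otimes d}=\sum_{l=1}^d(\Pi_iz)^{\otimes(l-1)}\otimes(z-\Pi_iz)\otimes z^{\otimes(d-l)} .
$$
Put $P'=(P_i\circ\Pi_i)_i$. By symmetry of the $T_{id}$, the difference $P-P'$ is a sum of at most $L^2$ families as in Lemma 8, with $\delta=C\sqrt{2/m}$. We may therefore fix $m$ so that $|\chi(P)-\chi(P')|\le\epsilon$.

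*Choice of an index.* Write $P'=\sum_\alpha c_\alpha t^\alpha$, a finite sum, where $t_l=(e_{il}^{\rm T}z)_i$ and $c_\alpha\in\ell_\infty(I)$. Let $\zeta_l=\chi(t_l)$.

The element $\sum_\alpha|c_\alpha-\chi(c_\alpha)|^2$ of $\ell_\infty(I)$ is annihilated by $\chi$. It is therefore not invertible, so its infimum over $I$ is zero. Hence there is an index $i$ for which $z=\sum_l\zeta_le_{il}$ satisfies
$$
|\chi(P')-P_i(z)|=\Big|\sum_\alpha\big(\chi(c_\alpha)-c_{\alpha i}\big)\zeta^\alpha\Big|\le\epsilon .
$$

*The point lies in $\Lambda_\theta$.* Given a polynomial $Q$, let $q(s)=Q(\sum_ls_le_{il})$. Every member of the family $q(t_1,\dots,t_m)$ is a rotated copy of $Q\circ\Pi_i$. Its norms $|\cdot|_0$ and $|\cdot|_1$ are thus at most those of $Q$, and
$$
|Q(z)|=\big|\chi\big(q(t_1,\dots,t_m)\big)\big|\le|Q|_0^{1-\theta}|Q|_1^\theta . \tag{8}
$$
So $z\in\Lambda_\theta$ and $|\chi(P)-P_i(z)|\le2\epsilon$. ∎

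## B Upper Bounds

### B.1 A Single Network

We use the holomorphic functional calculus in several variables (Hörmander, 1990, §3.2). Let $t_1,\dots,t_m$ belong to a commutative unital Banach algebra, and let $F$ be holomorphic near their joint spectrum $\{(\chi(t_1),\dots,\chi(t_m))\}$. Then some element $g$ satisfies $\chi(g)=F(\chi(t_1),\dots,\chi(t_m))$ for every $\chi$.

*Proof of the upper bounds in Theorem 1.* Since $F$ is analytic near $\mathbb X_m$, it extends to a complex $\delta$-neighbourhood $V$ of $\mathbb X_m$. In particular $\theta(F)>0$.

Let $\theta<\theta'<\theta(F)$. Whenever $V$ or $\Omega_{\theta'}$ contains $z$, it contains the segment from $z$ to ${\rm Re}\,z$. Their intersection is therefore connected, and the two extensions of $F$ agree on it.

Take $I$ to be a singleton, and let $t_1,\dots,t_m$ be the first $m$ coordinates. By the argument for (8), their joint spectrum lies in $\Lambda_\theta\cap\mathbb C^m$. Let $z$ be in this set and apply Lemma 7. If $|z|<1$, then $z\in\Omega_{\theta'}$. If $|z|=1$, then $z^{\rm T}z=1$, so $z$ is real and belongs to $V$.

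The functional calculus and (7) now give $F\in\mathcal B_\theta$. All the norms are invariant under rotations of $\ell_2$, so the bound holds throughout $\mathcal O(F)$. If $F$ is holomorphic near the closed complex ball, the calculus applies directly with $\theta=1$. ∎

### B.2 Vector-Valued Layers

Let $I_j$ be the set of pairs $(f,i)$, where $f$ is a network in $\mathcal N_p$ and $i$ is a neuron of its layer $j$. For $p=\infty$, set $\mathcal M_j=\mathcal A_\theta(I_j)$. For $p=2$, define
$$
|P|_0'=\sup_{f,x}\Big(\sum_i|P_{fi}(x)|^2\Big)^{1/2},\qquad|P|_1'=\sum_d(d+1)\sup_f\sup_{|c|\le1}\Big\|\sum_ic_iT_{fid}\Big\| ,
$$
where $x$ ranges over the real unit ball and $c$ is complex. Form $|P|_\theta'$ as in (6), and let $\mathcal M_j$ be the completion of the families with $|P|_1'<\infty$.

In both cases there are bounded maps
$$
\mathcal M_j\to\mathcal A_\theta(I_j),\qquad\mathcal M_j\times\mathcal A_\theta(I_j)\to\mathcal M_j,\qquad\mathcal M_j\to\mathcal M_{j+1},\qquad\mathcal M_D\to\mathcal A_\theta(\mathcal N_p). \tag{9}
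$$
They are, in order, the identity, the coordinatewise product, application of each network's $W^{[j+1]}$, and application of its $v^{\rm T}$.

It suffices to check boundedness in the two endpoint norms. The only case that does not follow at once from the definitions and Assumption 3 is the product in $|\cdot|_1'$. For this, suppose $\|\sum_ic_iA_i\|\le C|c|$ for all $c$, and let $B_i(\beta)$ denote the entries of tensors $B_i$. Then
$$
\Big\|\sum_ic_iA_i\otimes B_i\Big\|^2=\sum_\beta\Big\|\sum_ic_iB_i(\beta)A_i\Big\|^2\le C^2|c|^2\max_i\|B_i\|^2 . \tag{10}
$$
Symmetrisation does not increase the norm, so $|PQ|_1'\le|P|_1'|Q|_1$. By continuity, the maps (9) act in the expected way on values at points of $\Lambda_\theta$.

*Proof of Theorem 2(a).* Let $\theta\le1$ satisfy $h=\tan(\pi\theta/4)<h_*$. This covers both claims. Write $r_j=r_j(h)<\rho$. We construct $Y^{[j]}\in\mathcal M_j$ such that, for every network:

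- its value at real $x$ is $\tilde x^{[j]}(x)-\tilde x^{[j]}(0)$;
- $\|{\rm Im}\,Y^{[j]}(z)\|_p\le r_j$ for every $z\in\Lambda_\theta$.

Take $Y^{[1]}=W^{[1]}z$. The second property follows from Lemma 7.

Suppose $Y=Y^{[j]}$ has been constructed. By Lemma 9, its spectrum in $\mathcal A_\theta(I_j)$ lies in $|{\rm Im}\,\zeta|\le r_j$. Enclose the spectrum in a rectangular contour $\Gamma$ within $|{\rm Im}\,\zeta|<\rho$.

For each neuron, let $\beta$ be its pre-activation at $x=0$, and put $\psi(\zeta)=\int_0^1\tau'(\beta+s\zeta)\,ds$. By Assumption 2 and Cauchy's estimate, $\psi$ is a continuous map from $\Gamma$ to $\ell_\infty(I_j)$. We may therefore define
$$
Z=Y\cdot\frac1{2\pi{\rm i}}\oint_\Gamma\psi(\zeta)(\zeta-Y)^{-1}\,d\zeta\ \in\mathcal M_j .
$$
Evaluating at $z\in\Lambda_\theta$ and using Cauchy's formula gives
$$
Z(z)=\tau(\beta+Y(z))-\tau(\beta).
$$

The function ${\rm Im}\,\tau$ is bounded and harmonic on $|{\rm Im}\,\zeta|\le r_j$, and it vanishes on $\mathbb R$. The maximum principle for bounded harmonic functions, applied on each side of the real axis, gives
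$$
|{\rm Im}\,\tau(\zeta)|\le\frac{\omega(r_j)}{r_j}\,|{\rm Im}\,\zeta| .
$$
Hence $\|{\rm Im}\,Z(z)\|_p\le\omega(r_j)$. Setting $Y^{[j+1]}=W^{[j+1]}Z$ completes the induction.

At the last layer, $v^{\rm T}Z+f(0)$ is an element of $\mathcal A_\theta(\mathcal N_p)$ whose values at real points are the networks themselves. Apply (7). ∎

## C Lower Bounds for Arbitrary Feature Maps

**Lemma 10.** *Let $F$ be continuous on $\mathbb X_m$, with $\mathcal O(F)\subset\mathcal F$ and $M(\epsilon)<\infty$. Then there is a holomorphic function $G$ on $\Omega_1$ such that $|G|\le M(\epsilon)$ on $\Omega_1$ and $|G-F|\le\epsilon$ at its real points.*

*Proof.* Fix $n\ge m$. Partition the set of matrices $U$, and the unit sphere of $\mathbb R^n$, into finitely many small Borel cells. Apply Definition 1 to representatives of the cells, and extend the feature vectors to be constant on each cell. By uniform continuity, this gives measurable maps with $|\Psi|\le M(\epsilon)$, $|\Phi|\le1$ and
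$$
|\langle\Psi(U),\Phi(x)\rangle-F(Ux)|\le\epsilon+1/n .
$$

Let $W$ be a standard Gaussian $m\times n$ matrix with columns $w_l$, and let $\xi\in\mathbb R^n$ be an independent standard Gaussian vector. For real $t$ with $|t|<1$, put
$$
U=(WW^{\rm T})^{-1/2}W,\qquad x_t=W^{\rm T}t+\sqrt{1-|t|^2}\,\xi,\qquad G_n(t)=\mathbb E\big\langle\Psi(U),\Phi(x_t/|x_t|)\big\rangle .
$$
The vector $x_t$ is standard Gaussian. Expand $\Phi(x/|x|)=\sum_\alpha\Phi_\alpha H_\alpha(x)$ in orthonormal Hermite polynomials, so that $\sum_\alpha|\Phi_\alpha|^2\le1$. The Hermite generating function gives
$$
\mathbb E\big[H_d((x_t)_l)\mid W\big]=\sum_{|\beta|=d}\sqrt{d!/\beta!}\;t^\beta H_\beta(w_l)=:J_d(t,w_l).
$$
The right side is a polynomial in $t$. For complex $t$, the functions $J_d(t,\cdot)$ are mutually orthogonal, with $L^2$ norms $|t|^d$. Therefore
$$
\mathbb E\big[\Phi(x_t/|x_t|)\mid W\big]=\sum_\alpha\Phi_\alpha\prod_lJ_{\alpha_l}(t,w_l)
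$$
is an orthogonal series. It converges uniformly for complex $|t|\le1$, with $L^2$ norm at most $1$. Thus $G_n$ extends holomorphically to $\Omega_1$ and is bounded by $M(\epsilon)$.

By the law of large numbers, $Ux_t/|x_t|\to t$ in probability as $n\to\infty$. Hence $\limsup_n|G_n(t)-F(t)|\le\epsilon$ for real $t$. Montel's theorem gives a subsequential limit $G$ with the required properties. ∎

**Lemma 11.** *In the setting of Lemma 10, suppose $M(\epsilon)\le C\epsilon^{1-1/\theta}$ for $0<\epsilon\le1$. Then $F$ extends holomorphically to $\Omega_\theta$. For each $\theta'<\theta$, the extension is bounded on $\Omega_{\theta'}$ by a constant depending only on $C$, $\theta$ and $\theta'$.*

*Proof.* Let $G_l$ be the function from Lemma 10 with $\epsilon=e^{-l}$. Write $z\in\Omega_{\theta'}$ as in (4), and apply (3) to $G_{l+1}-G_l$ as a function of $t$. This gives
$$
|G_{l+1}(z)-G_l(z)|\le C'e^{-l(1-u(t))}e^{l(1/\theta-1)u(t)}\le C'e^{-l(1-\theta'/\theta)} .
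$$
The right side is summable, and $|G_0|\le C$. The limit of the $G_l$ equals $F$ at real points. ∎

*Completion of Theorem 1.* Lemma 11 excludes every $\theta>\theta(F)$. Lemma 10 with $\epsilon=0$ gives the last assertion. ∎

*Proof of Theorem 2(b).* Consider the networks $F\in\mathcal N_p$ with scalar input, width one and $v=1$. Each satisfies $\mathcal O(F)\subset\mathcal N_p$, and each is holomorphic on $|{\rm Im}\,t|<h_*$.

Fix the input ${\rm i}h$ with $h<h_*$. If a layer receives the value $\zeta$, then its weight and bias can place its pre-activation anywhere in the strip of half-width $S_j|{\rm Im}\,\zeta|$. The function $\omega$ is continuous on $[0,\rho)$ by Assumption 2. Induction over the layers therefore gives
$$
\sup_F|{\rm Im}\,F({\rm i}h)|=\omega(r_D(h)).
$$
Under the hypothesis of (b), $\omega$ is continuous as a map of $[0,\infty]$ into itself. The right side thus tends to infinity as $h\uparrow h_*$.

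Suppose $M(\epsilon)=O(\epsilon^{1-1/\theta})$ for some $\theta\in(\theta_*,1]$. Then $h_*<1$, and the segment $[0,{\rm i}h_*]$ lies in $\Omega_{\theta'}$ for some $\theta'<\theta$. The lens and the strip have convex intersection, so the extension from Lemma 11 agrees there with $F$. This bounds $F({\rm i}h)$ uniformly in $F$ and $h<h_*$, a contradiction.

If $h_*\le1$ and $M(0)<\infty$, Lemma 10 gives the same contradiction. Part (a) supplies the remaining claims. ∎

*Proof of Corollary 3.* Sufficiency follows from Theorem 2(a) and (2). For necessity, apply Lemma 11 to $F_b(t)=\tau(b+S_1t)-\tau(b)$ for each real $b$. Then $\tau-\tau(b)$ extends to a disc about $b$, with radius and bound independent of $b$. The resulting extensions of $\tau$ agree on overlaps, and Cauchy's estimate bounds $\tau'$ on a strip. ∎

## D Sequential Learning

Replacing $k$ by $k/\lambda$, we may take $\lambda=1$. Set $k_0=k$, $s_i=k_{i-1}(x_i,x_i)$ and $e_i=y_i-\hat f_{i-1}(x_i)$. The standard recursion for ridge regression is
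$$
\hat f_i=\hat f_{i-1}+\frac{e_i\,k_{i-1}(\cdot,x_i)}{1+s_i},\qquad k_i=k_{i-1}-\frac{k_{i-1}(\cdot,x_i)k_{i-1}(x_i,\cdot)}{1+s_i}.
$$
In particular, from time $i$ onward the method is ridge regression with kernel $k_i$ and initial function $\hat f_i$. We also use the identity (Zhdanov and Kalnishkan, 2013)
$$
\sum_{l\le i}\frac{e_l^2}{1+s_l}=\min_g\ \sum_{l\le i}\big(y_l-f_0(x_l)-g(x_l)\big)^2+\|g\|_k^2 . \tag{11}
$$
The predictor is affine in the labels. Its mean $m_i$ is therefore the predictor obtained from noiseless labels, and the risk is squared bias plus variance.

*Proof of Theorem 4(a).* Here $k=K/\lambda$, so $s_i\le2$. Let $\mathbf G$ be the Gram matrix of the past inputs, and $\mathbf k$ their vector of kernel values at $x$. The variance at $x$ is
$$
\mathbf k^{\rm T}(\mathbf G+I)^{-2}\mathbf k\le\mathbf k^{\rm T}(\mathbf G+I)^{-1}\mathbf k\le k(x,x)\le2/\lambda .
$$
By (11) and (2), the total squared bias is at most $3C^2(Ns^{-2\theta}+\lambda s^{2-2\theta})$. Take $s^2=N/\lambda=N^{1/(1+\theta)}$. ∎

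For the lower bound, we first extract an approximation from any successful kernel.

**Lemma 12.** *Suppose that some $(k,\lambda,f_0)$ on $\mathbb X_n$ has cumulative risk at most $E$ for all $f\in\mathcal F$ and all input sequences, where $1\le E\le N/40$. Put $R=20E$ and $\epsilon=2\sqrt{E/N}$. Then there are a function space $V$ with $\dim V\le R$ and a kernel $k'$ with $k'(x,x)\le1$ such that every $f$ satisfies*
$$
\|f-v-g\|_\infty\le\epsilon\quad\text{for some }v\in V\text{ and }\|g\|_{k'}\le\epsilon\sqrt R .
$$

*Proof.* Let $L=\lfloor N/(40E)\rfloor\ge N/(80E)$. We construct the inputs in two phases. Neither phase depends on the noise.

*First phase.* While some $x$ has $s=k_i(x,x)>1/L$, present $x$ a further $2L$ times. After $j$ of these presentations, each of the $j$ new labels has weight $s/(1+js)$ in the prediction at $x$. For $L\le j<2L$, this weight exceeds $1/(2j)$, so the variance is at least $1/(4j)\ge1/(8L)$.

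Each block therefore contributes at least $1/8$ to the risk. A total of $\lfloor8E\rfloor+1$ blocks would take at most $18EL<N/2$ steps and exceed risk $E$. The phase thus stops after at most $8E$ blocks, at a time $i_0<N/2$.

Set $k'=Lk_{i_0}$, so that $k'(x,x)\le1$. Let $V$ be spanned by $f_0$ and the functions $k(\cdot,x)$ at the points presented. Neither $k'$ nor $V$ depends on $f$, and $m_{i_0}\in V$.

*Second phase.* Fix $f$. While some $x$ has $|f(x)-m_i(x)|>\epsilon$, present it. This must stop before time $N$, since $(N/2)\epsilon^2>E$.

At the stopping time, $\|f-m_i\|_\infty\le\epsilon$. Apply (11) from time $i_0$ with noiseless labels. It gives $\|m_i-m_{i_0}\|_{k_{i_0}}^2\le E$. Hence
$$
\|m_i-m_{i_0}\|_{k'}^2\le E/L\le80E^2/N=R\epsilon^2 .
$$
Take $v=m_{i_0}$ and $g=m_i-m_{i_0}$. ∎

The component $v$ has no norm bound. We remove it with a regularised form of the design argument of Kiefer and Wolfowitz (1960).

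**Lemma 13.** *Let $\dim V\le R$ and $k'(x,x)\le1$. Consider finitely many functions $d=v+g$ on a finite set, with $v\in V$, $\|g\|_{k'}\le\epsilon\sqrt R$ and $\|d\|_\infty\le\epsilon$. Then their matrix of values has $\gamma\le\epsilon\sqrt{6R}$.*

*Proof.* Choose a feature map $\varphi$ for $V$, of dimension at most $R$. Scale it so that each of the finitely many functions $v$ has a coefficient vector of norm at most $\epsilon$. Let $\Phi=(\varphi,\sqrt R\,\Phi_{k'})$, where $\Phi_{k'}$ is a finite-dimensional feature map for $k'$ on the given set. Then $d=\langle\Psi_d,\Phi\rangle$ with $|\Psi_d|^2\le2\epsilon^2$.

Choose a probability vector $\mu$ maximising $\log\det A$, where
$$
A=I+\sum_x\mu_x\Phi(x)\Phi(x)^{\rm T}.
$$
Differentiating towards the point mass at $x$ gives
$$
\Phi(x)^{\rm T}A^{-1}\Phi(x)\le{\rm Tr}(I-A^{-1}).
$$
Use $I-A^{-1}\preceq I$ on the first block of coordinates, and $I-A^{-1}\preceq A-I$ on the second. The trace is then at most $2R$. Also
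$$
\Psi_d^{\rm T}A\Psi_d=|\Psi_d|^2+\sum_x\mu_xd(x)^2\le3\epsilon^2 .
$$
The required factorisation is $d(x)=\langle A^{1/2}\Psi_d,A^{-1/2}\Phi(x)\rangle$. ∎

*Proof of Theorem 4(b).* Suppose $\mathcal E_N<CN^a$ for all $N$, where $a<1/(1+\theta_*)$. We may assume $C\ge1$ and, since $\theta_*<1$, that $a>1/2$.

Fix $n$ and finite sets of functions and inputs. Apply Lemma 12 with $N=2^l$ and $E=CN^a$, for all $l\ge l_0(C,a)$. This gives approximations $f_l$ to each $f$, with
$$
\epsilon_l\asymp2^{-l(1-a)/2},\qquad R_l\asymp2^{la}.
$$
The differences $f_l-f_{l-1}$ have supremum norm $O(\epsilon_l)$. They satisfy Lemma 13 with the sum of the two spaces, the average of the two kernels, $R=2R_l$ and $\epsilon=O(\epsilon_l)$. Their matrix therefore has $\gamma=O(2^{l(a-1/2)})$.

The family $\mathcal F$ is uniformly bounded, so the same lemma gives $\gamma=O(1)$ for the functions $f_{l_0}$. By the triangle inequality for $\gamma$,
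$$
M(\epsilon_l)=O(2^{l(a-1/2)}).
$$
Since $M$ is non-increasing, this means $M(\epsilon)=O(\epsilon^{1-1/\theta})$ with $\theta=(1-a)/a$. But $\theta_*<\theta<1$, which contradicts Definition 2. ∎

## E Case Study - The tanh Activation Function

For tanh we have $\rho=\pi/2$ and
$$
{\rm Im}\tanh(a+{\rm i}b)=\frac{\sin2b}{\cosh2a+\cos2b}.
$$
The modulus is largest at $a=0$, so $\omega(r)=\tan r$. Inverting the recursion that defines (5) gives (1). The logistic sigmoid is $\frac12(1+\tanh(\zeta/2))$, so it has $\rho=\pi$ and $\omega(r)=\frac12\tan(r/2)$.

For tanh with $S_j=S$, the heights at successive depths satisfy $h_1=\pi/(2S)$ and $h_{D+1}=S^{-1}\arctan h_D$. There are four regimes.

- **$S\le\pi/4$.** Here $h_D>1$ for every $D$, so an exact representation exists at every depth.
- **$\pi/4<S<1$.** The sequence decreases to the positive root of $Sh=\arctan h$, which is less than $1$. Exact representation eventually fails, but $\theta_*$ stays bounded away from zero.
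- **$S=1$.** Here $h_{D+1}^{-2}-h_D^{-2}\to2/3$, so $\theta_*\sim\frac4\pi\sqrt{3/(2D)}$.
- **$S>1$.** Here $h_D=O(S^{-D})$ and $Sh_{D+1}/h_D=1-O(h_D^2)$. Hence $S^Dh_D$ has a positive limit, and $\theta_*=\Theta(S^{-D})$.
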